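\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Soft Guessing Through a Positive Channel and the Finite-Blocklength Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study soft guessing of the output $Y^n$ of a memoryless channel with an i.i.d.\ input $X^n$. The alphabets are finite, all transition probabilities are positive, and $I(X;Y)>0$. A guess is an arbitrary distribution of the whole block $Y^n$, and it is scored by its excess expected log-loss given $X^n$. We prove a dimension-free tail bound for a single guess and derive three results from it. First, a function of $X^n$ with $M\geq2$ values carries at most $nF((\log M-\frac12\log\log M)/n)+O(1)$ nats about $Y^n$, where $F$ is the information bottleneck function. This is tight up to an additive constant, uniformly in $n$ and $M$, at all rates bounded away from saturation. Second, among uniform distributions on subsets of $\{0,1\}^n$ of any given size, Hamming balls minimize the output entropy of a binary symmetric channel up to a constant that depends only on the channel. Third, for a fixed interior distortion level and a fixed error probability in $(0,1)$, we determine the minimal guessing moment up to a constant factor. Product distributions attain it.
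\end{abstract}

\section{Introduction}
The problem of guessing goes back to Massey \cite{Massey} and Arikan \cite{Arikan}, and a fidelity criterion was added by Arikan and Merhav \cite{ArikanMerhav}. Wu and Joudeh \cite{Wu} introduced soft guessing, in which a guess is a probability distribution and is scored by log-loss. Saito \cite{Saito} combined soft guessing with the framework of Kuzuoka \cite{Kuzuoka}, in which the guesser may give up, and bounded the minimal cost by the smooth R\'enyi entropy. Saito and Joudeh \cite{SaitoJoudeh} later found the optimal strategy.

In these works, a guess for a block of $n$ symbols may be any distribution on the block. This differs from the symbolwise log-loss of \cite{CourtadeWeissman}, which admits only product distributions. Without noise, the extra freedom makes the problem simple, since a soft guess is then equivalent to a list. We ask what this freedom is worth when the guess has to predict a noisy version $Y^n$ of the hidden sequence $X^n$. The set of $x^n$ for which a guess succeeds is then no longer an arbitrary list, and it need not be a ball of an additive distortion measure either.

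The same question underlies the information bottleneck \cite{Tishby}, \cite{WitsenhausenWyner} at finite blocklength. Let
\begin{align}
I^\star(n,M):=\max_{f:\mathcal{X}^n\to\{1,\ldots,M\}} I(f(X^n);Y^n). \label{DefI}
\end{align}
Maximizing over $f$ amounts to choosing the $M$ best soft guesses of $Y^n$. The case $M=2$ for the binary symmetric channel is the problem of Courtade and Kumar \cite{CourtadeKumar}, and larger $M$ was considered in \cite{Chandar}. The classical bound $I^\star(n,M)\leq nF((\log M)/n)$, with $F$ the information bottleneck function, is tight to first order \cite{AhlswedeCsiszar}. For additive distortion measures, logarithmic corrections to the first-order theory are known: see Zhang, Yang, and Wei \cite{ZhangYangWei} for the average distortion, and Tan \cite{Tan}, who sharpened \cite{KostinaVerdu}, for the excess-distortion probability. Their converses cover only product guesses, so they give no upper bound on \eqref{DefI}. To our knowledge, the logarithmic term of \eqref{DefI} has not been determined.

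In this paper, we assume finite alphabets, a channel with positive entries, and $I(X;Y)>0$. We show that arbitrary soft guesses gain only a constant over product guesses.
\begin{itemize}
\item We bound $I^\star(n,M)$ from above for all $n$ and $M\geq2$. The bound is tight up to an additive constant at all rates bounded away from saturation, including vanishing rates (Theorem \ref{ThmIB}).
\item For the binary symmetric channel, Hamming balls minimize the output entropy among sets of any given size, up to an additive constant (Theorem \ref{ThmBall}).
\item For a fixed interior distortion level and $\epsilon\in(0,1)$, we determine the minimal $\rho$-th guessing moment with error probability $\epsilon$ up to a constant factor (Theorem \ref{ThmGuess}).
\end{itemize}
We do not assume that the optimal test channel is unique or depends smoothly on the source.

The converses rest on one observation. By the chain rule, a soft guess is a sequence of single-letter guesses chosen with feedback from $Y^n$. Feedback from $X^n$ could steer the accumulated loss into a narrow window. Feedback from $Y^n$ cannot, because the letters of $X^n$ remain independent and random when $Y^n$ is given. Jensen's inequality transfers this anti-concentration to the expected loss (Theorem \ref{ThmTail}). Conditioning on past channel outputs is itself classical \cite{AhlswedeKorner}; for sequential changes of measure and martingale converses in related problems, see \cite{Oohama}, \cite{Zhou}.

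Section \ref{Pre} collects the notation and the standard tools. Section \ref{Main} formulates the problem and states the non-asymptotic results, whose proofs are in Section \ref{Proof}. Section \ref{Asymptotic} treats the guessing moment, and Section \ref{Conclusion} lists open problems.

\section{Preliminaries}\label{Pre}
\subsection{Basic Notations}
All logarithms are natural. The alphabets $\mathcal{X}$ and $\mathcal{Y}$ are finite, and $\mathcal{P}(\mathcal{Y})$ is the set of distributions on $\mathcal{Y}$. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, whose distribution is $P(x)W(y|x)$. Throughout the paper, we assume that
\begin{align}
P_{\min}:=\min_xP(x)>0,\qquad w:=\min_{x,y}W(y|x)>0,\qquad I(X;Y)>0. \label{Assumption}
\end{align}
We write $\mathrm{KL}(\cdot\|\cdot)$ for the relative entropy, $h$ for the binary entropy function, $\Phi$ for the standard Gaussian distribution function, and $\|\cdot\|$ for the Euclidean norm. For $g:\mathcal{X}\to\mathbb{R}$, let $\osc(g):=\max g-\min g$. Let $(a)_+:=\max\{a,0\}$.

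The letters $C$ and $c$ denote positive constants that may change from line to line. They may always depend on $(P,W)$ and never depend on $n$, $M$, or the guesses. Any further dependence is stated where they are used.

\subsection{Information Bottleneck Function}
For $q\in\mathcal{P}(\mathcal{Y})$, let $d(x,q):=\mathrm{KL}(W(\cdot|x)\|q)$. Let $U$ range over finite-valued random variables such that $U-X-Y$ is a Markov chain, and define
\begin{align}
F(r)&:=\max\{I(U;Y): I(U;X)\leq r\},\\
R(D)&:=\min\{I(U;X): I(X;Y|U)\leq D\}.
\end{align}
We use the following standard facts \cite{WitsenhausenWyner}. The minimum of $\E[d(X,q_U)]$ over families $(q_u)$ is $I(X;Y|U)$, and it is attained by $q_u=P_{Y|U=u}$. Hence $R$ is the rate-distortion function of $d$. It is convex and continuous, and it decreases strictly to zero on $[0,I(X;Y)]$. On this interval,
\begin{align}
F(R(D))=I(X;Y)-D. \label{FR}
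\end{align}
We call $R(0)$ the saturation rate, since $F(r)=I(X;Y)$ for $r\geq R(0)$. It equals $H(X)$ if the rows of $W$ are distinct. The function $F$ is concave and nondecreasing with $0\leq F(r)\leq r$, so it is $1$-Lipschitz.

Given $0<D<I(X;Y)$, fix any optimal $U$, put $q_u:=P_{Y|U=u}$, and let $-\beta$ be a subgradient of $R$ at $D$. By convexity and $R(D)\geq I(X;Y)-D$,
\begin{align}
1\leq\beta\leq R(0)/D. \label{BetaRange}
\end{align}
As in \cite{KostinaVerdu}, define the tilted information and its variance by
\begin{align}
\jmath(x):=-\log\sum_uP_U(u)e^{\beta(D-d(x,q_u))},\qquad V:=\Var[\jmath(X)].
\end{align}
Finally, for $q\in\mathcal{P}(\mathcal{Y})$ with full support, let
\begin{align}
g_q(x):=\jmath(x)+\beta(D-d(x,q)).
\end{align}
Each $q_u$ is a mixture of rows of $W$, so $d(x,q_u)\leq\log(1/w)$. Therefore
\begin{align}
0\leq\jmath(x)+\beta D\leq\beta\log(1/w),\qquad |g_{q_u}(x)|\leq\beta\log(1/w). \label{Bounded}
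\end{align}

\subsection{Some Basic Lemmas}
\subsubsection{Optimality Conditions}
The chosen $U$ minimizes $I(U;X)+\beta\E[d(X,q_U)]$. The next lemma consists of the optimality conditions of this problem on the finite reproduction alphabet $\{q_u\}\cup\{q\}$.

\begin{Lemma}\cite[Theorem 9.4.1]{Gallager}\label{LemKKT}
We have $P_{U|X}(u|x)=P_U(u)e^{g_{q_u}(x)}$ and $\E[\jmath(X)]=R(D)$. Moreover, $\sum_xP(x)e^{g_q(x)}\leq1$ for every $q$ with full support.
\end{Lemma}

\subsubsection{Domination by a Bounded Likelihood Ratio}
\begin{Lemma}\label{LemDom}
There is a constant $C_0\geq1$, depending only on $(P,W)$, with the following property. For every $q$ with full support, there is $p\in\mathcal{P}(\mathcal{X})$ such that, for all $x$,
\begin{align}
g_q(x)\leq\log\frac{p(x)}{P(x)},\qquad \left|\log\frac{p(x)}{P(x)}\right|\leq C_0\beta .
\end{align}
\end{Lemma}

\begin{IEEEproof}
Suppose first that $\sum_xP(x)e^{g_q(x)}\geq1/2$. Then $g_q(x_0)\geq-\log2$ for some $x_0$, and \eqref{BetaRange} and \eqref{Bounded} give $d(x_0,q)\leq C$. For every $y$, we have $w\log(1/q(y))\leq d(x_0,q)+\log|\mathcal{Y}|\leq C$. Thus $d(x,q)\leq C$ for all $x$, and $|g_q|\leq C\beta$. In this case, put $g':=g_q$.

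Otherwise, put $g':=\max\{g_q,-\log2\}$, which lies between $-\log 2$ and $\log(1/P_{\min})$. In both cases $z:=\sum_xP(x)e^{g'(x)}$ lies in $[1/2,1]$, and $p:=Pe^{g'}/z$ has the required properties.
\end{IEEEproof}

\subsubsection{Anti-Concentration}
\begin{Lemma}\label{LemAnti}
Let $m\in\{1,2\}$ and $B\geq1$. Let $\xi_1,\ldots,\xi_n$ be independent random vectors in $\mathbb{R}^m$ with $\|\xi_i\|\leq B$. Suppose that all eigenvalues of the covariance matrix of $\sum_i\xi_i$ are at least $v>0$. Then $\sum_i\xi_i$ lies in any given unit cube with probability at most $C(B/\sqrt v)^m$, where $C$ is an absolute constant.
\end{Lemma}

\begin{IEEEproof}
Let $\varphi_i$ be the characteristic function of $\xi_i$. By Esseen's concentration inequality \cite[Lemma 7.17]{TaoVu}, the probability is at most $CB^m\int_{\|\theta\|\leq1/(2B)}\prod_i|\varphi_i(\theta)|\,\mathrm{d}\theta$. Let $\xi_i'$ be an independent copy of $\xi_i$. Since $\cos a\leq1-a^2/3$ for $|a|\leq1$, in the range of integration we have
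\begin{align}
|\varphi_i(\theta)|^2=\E[\cos\langle\theta,\xi_i-\xi_i'\rangle]\leq1-\tfrac23\Var[\langle\theta,\xi_i\rangle].
\end{align}
Hence the integrand is at most $e^{-v\|\theta\|^2/3}$, and the claim follows.
\end{IEEEproof}

\section{Soft Guessing Through a Channel}\label{Main}
\subsection{Problem Setup}
A soft guess is any $Q\in\mathcal{P}(\mathcal{Y}^n)$. Its distortion at $x^n$ is
\begin{align}
d_n(x^n,Q):=\mathrm{KL}(W^n(\cdot|x^n)\|Q).
\end{align}
This is the expected log-loss of $Q$ given $X^n=x^n$, minus the smallest possible value of that expectation. For a noiseless channel it becomes $\log(1/Q(x^n))$, the block log-loss of \cite{Wu}, \cite{Saito}. The guess is \emph{accepted} if $d_n(x^n,Q)\leq nD$. We call $Q$ a \emph{product guess} if it is a product distribution.

We follow \cite{Kuzuoka} and \cite{Saito} in the treatment of errors. A strategy consists of guesses $Q_1,\ldots,Q_N$ and numbers $\pi_1,\ldots,\pi_N\in[0,1]$. Before submitting $Q_i$, the guesser gives up with probability $\pi_i$.

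\begin{Definition}
A strategy is $D$-admissible if, for every $x^n$, at least one of its guesses is accepted. The index of the first such guess is denoted by $G(x^n)$.
\end{Definition}

Any list of guesses can be made $D$-admissible by appending the product guesses $W^n(\cdot|x^n)$, $x^n\in\mathcal{X}^n$.

\begin{Definition}
Let $\lambda_i:=\prod_{l\leq i}(1-\pi_l)$ and $G:=G(X^n)$. For $\rho>0$, the error probability and the expected cost of a $D$-admissible strategy are
\begin{align}
1-\sum_{i=1}^N\lambda_i\PP[G=i]\qquad\text{and}\qquad\sum_{i=1}^N\lambda_i\PP[G=i]\,i^\rho,
\end{align}
respectively. The infimum of the expected cost over all $D$-admissible strategies with error probability at most $\epsilon$ is denoted by $C_n^\star(D,\rho,\epsilon)$.
\end{Definition}

For $0<D<I(X;Y)$, we define
\begin{align}
J(x^n):=\sum_{i=1}^n\jmath(x_i),\qquad \imath_Q(x^n):=J(x^n)+\beta\,(nD-d_n(x^n,Q)).
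\end{align}
Thus $Q$ is accepted if and only if $\imath_Q(x^n)\geq J(x^n)$.

\subsection{Non-Asymptotic Bounds}
Our first result concerns a single guess.

\begin{Theorem}\label{ThmTail}
Assume \eqref{Assumption}. There is a constant $C$, depending only on $(P,W)$, such that for all $0<D<I(X;Y)$, $n\geq1$, $Q\in\mathcal{P}(\mathcal{Y}^n)$, and $t\geq1$,
\begin{align}
\PP[\imath_Q(X^n)\geq t]\leq e^{C\beta}\,\frac{e^{-t}}{\sqrt t}. \label{Tail}
\end{align}
\end{Theorem}

\begin{Remark}
The inequality $\E[e^{\imath_Q(X^n)}]\leq1$ is a tensorized Brascamp--Lieb inequality (see, e.g., \cite{Liu}), and it gives the bound $e^{-t}$. The content of Theorem \ref{ThmTail} is the factor $1/\sqrt t$. The same factor appears in Talagrand's convolution problem \cite{Talagrand}, \cite{EldanLee}. That problem concerns the logarithm of a smoothed density, whereas \eqref{Tail} concerns $\beta$ times a smoothed logarithm.
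\end{Remark}

The second result determines \eqref{DefI}.

\begin{Theorem}\label{ThmIB}
Assume \eqref{Assumption}. For $M\geq2$, let $r:=\log M-\frac12\log\log M$. There is a constant $C$, depending only on $(P,W)$, such that for all $n\geq1$ and $M\geq2$,
\begin{align}
I^\star(n,M)\leq nF(r/n)+C. \label{IBConverse}
\end{align}
For each $\delta>0$, there is a constant $C_\delta$, depending only on $(P,W,\delta)$, such that
\begin{align}
I^\star(n,M)\geq nF(r/n)-C_\delta \label{IBAch}
\end{align}
whenever $\log2\leq\log M\leq n(R(0)-\delta)$.
\end{Theorem}

Let $s^*:=\sup_{r>0}F(r)/r$ be the strong data processing constant of $(X,Y)$ \cite{Anantharam}. By concavity, $nF(r/n)$ increases to $s^*r$ as $n\to\infty$. Theorem \ref{ThmIB} with $\delta=R(0)/2$ therefore gives the following.

\begin{Corollary}
Under \eqref{Assumption}, $\sup_nI^\star(n,M)=s^*(\log M-\frac12\log\log M)+O(1)$ as $M\to\infty$.
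\end{Corollary}

\begin{Remark}\label{RemErasure}
The assumption $w>0$ cannot simply be dropped. For uniform bits sent through an erasure channel with erasure probability $\alpha<1$, we have $F(r)=(1-\alpha)r$ on $[0,\log2]$. If $M=2^l$ with $l\leq n$, the first $l$ bits carry $(1-\alpha)\log M$ nats about $Y^n$, so \eqref{IBConverse} fails.
\end{Remark}

The third result is a form of Mrs.\ Gerber's lemma \cite{WynerZiv} for sets. A \emph{Hamming ball} of size $m$ is a set of $m$ strings of smallest weight in $\{0,1\}^n$, with ties broken arbitrarily. Let $X_{\mathcal{A}}$ be uniformly distributed on $\mathcal{A}\subseteq\{0,1\}^n$.

\begin{Theorem}\label{ThmBall}
Let $0<\alpha<1/2$, and let $Z^n$ be i.i.d.\ Bernoulli$(\alpha)$ noise independent of the input. There is a constant $C$, depending only on $\alpha$, such that
\begin{align}
H(X_{\mathcal{A}}\oplus Z^n)\geq H(X_{\mathcal{H}}\oplus Z^n)-C
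\end{align}
for all $n$, all nonempty $\mathcal{A}\subseteq\{0,1\}^n$, and every Hamming ball $\mathcal{H}$ of size $|\mathcal{A}|$.
\end{Theorem}

\section{Proofs of Theorems \ref{ThmTail}--\ref{ThmBall}}\label{Proof}
\subsection{Proof of Theorem \ref{ThmTail}}\label{ProofTail}
If $Q$ vanishes somewhere, then $d_n(x^n,Q)=\infty$ for all $x^n$ and there is nothing to prove. Otherwise, write $Q(y^n)=\prod_iq_i(y_i|y^{i-1})$. Apply Lemma \ref{LemDom} to each $q_i(\cdot|y^{i-1})$ to obtain $p_i(\cdot|y^{i-1})\in\mathcal{P}(\mathcal{X})$. Put $B:=C_0\beta$ and
\begin{align}
g_i(x):=\log\frac{p_i(x|Y^{i-1})}{P(x)},\qquad L:=\sum_{i=1}^ng_i(X_i),\qquad S:=\sum_{i=1}^n\max_xg_i(x)^2 .
\end{align}
Then $|g_i|\leq B$, and $S$ is a function of $Y^n$. The chain rule for relative entropy gives
\begin{align}
d_n(x^n,Q)=\sum_{i=1}^n\E\big[d(x_i,q_i(\cdot|Y^{i-1}))\,\big|\,X^n=x^n\big],
\end{align}
and hence
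\begin{align}
\imath_Q(x^n)\leq\E[L\,|\,X^n=x^n]. \label{Feedback}
\end{align}

\subsubsection{Change of Measure}
Let $\tP$ be the distribution of $(X^n,Y^n)$ given by
\begin{align}
\tP(x^n,y^n):=\prod_{i=1}^np_i(x_i|y^{i-1})W(y_i|x_i). \label{Tilted}
\end{align}
It is a probability distribution, generated in the order $X_1,Y_1,X_2,Y_2,\ldots$, and its density with respect to $\PP$ is $e^L$. For every $\mathcal{A}\subseteq\mathcal{X}^n$,
\begin{align}
\PP[X^n\in\mathcal{A},\ \imath_Q(X^n)\geq t]
&\leq\E\big[\mathbf{1}\{X^n\in\mathcal{A}\}(\imath_Q(X^n)-t+1)_+\big]\\
&\overset{(a)}{\leq}\E\big[\mathbf{1}\{X^n\in\mathcal{A}\}(L-t+1)_+\big]\\
&=\tE\big[\mathbf{1}\{X^n\in\mathcal{A}\}e^{-L}(L-t+1)_+\big]\\
&\overset{(b)}{\leq}7e^{-t}\sup_{s\geq t-1}\tP[X^n\in\mathcal{A},\ s\leq L\leq s+1], \label{Reduction}
\end{align}
where $(a)$ follows from \eqref{Feedback} and Jensen's inequality. In $(b)$, we split the range of $L$ into unit intervals and used $\sum_{l\geq0}(l+1)e^{1-l}<7$.

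\subsubsection{Small Values of $S$}
Since $\sum_xP(x)e^{g_i(x)}=1$,
\begin{align}
\tE[e^{g_i(X_i)}|X^{i-1},Y^{i-1}]=1+\sum_xP(x)(e^{g_i(x)}-1)^2\leq\exp\Big\{e^{2B}\max_xg_i(x)^2\Big\}.
\end{align}
It follows that $\tE[\exp\{L-e^{2B}S\}]\leq1$. With $\kappa:=e^{-2B}/2$, Markov's inequality gives
\begin{align}
\tP[L\geq s,\ S\leq\kappa s]\leq e^{-s/2}. \label{SmallS}
\end{align}

\subsubsection{Large Values of $S$}
For fixed $y^n$, the right-hand side of \eqref{Tilted} is a product over the letters of $x^n$. Hence, under $\tP$ and given $Y^n$, the functions $g_i$ are deterministic and $X_1,\ldots,X_n$ are independent. Each $X_i$ takes each value with conditional probability at least $\tau:=P_{\min}we^{-B}$. Consequently, for every function $g$ on $\mathcal{X}$,
\begin{align}
\Var_{\tP}[g(X_i)\,|\,Y^n=y^n]\geq\frac\tau2\osc(g)^2. \label{CondVar}
\end{align}
As the logarithm of a ratio of two distributions, $g_i$ satisfies $\min g_i\leq0\leq\max g_i$. Thus $\osc(g_i)\geq\max_x|g_i(x)|$, and the conditional variance of $L$ is at least $\tau S/2$. Applying Lemma \ref{LemAnti} conditionally on $Y^n$, we obtain
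\begin{align}
\tP[s\leq L\leq s+1,\ S>\kappa s]\leq\frac{CB}{\sqrt{\tau\kappa s}}\leq\frac{e^{C\beta}}{\sqrt s}. \label{LargeS}
\end{align}

For $t\geq2$, we substitute \eqref{SmallS} and \eqref{LargeS} into \eqref{Reduction} with $\mathcal{A}=\mathcal{X}^n$ and obtain \eqref{Tail}. For $1\leq t<2$, \eqref{Tail} holds once $C\geq3$, because $\beta\geq1$. This completes the proof.

\subsection{Proof of \eqref{IBConverse}}\label{ProofIBConverse}
Let $k:=\log M$. If $M=2$, we use $I^\star(n,2)\leq\log 2$. If $r\geq nR(0)$, we use $I^\star(n,M)\leq nI(X;Y)$. We may therefore assume that $k\geq1$ and that $r=nR(D)$ for some $D\in(0,I(X;Y))$. Note that $\max\{1,k/2\}\leq r\leq k$.

Let $f$ take $M$ values, write $f$ also for $f(X^n)$, and let $Q_1,\ldots,Q_M$ be any guesses. Then
\begin{align}
I(f;Y^n)&=nI(X;Y)-I(X^n;Y^n|f)\\
&\geq nI(X;Y)-\E[d_n(X^n,Q_f)]\\
&=nF(r/n)+\frac1\beta\big(\E[\imath_{Q_f}(X^n)]-r\big), \label{Identity}
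\end{align}
where the last line follows from \eqref{FR} and $\E[J(X^n)]=r$. Equality holds when $Q_m=P_{Y^n|f=m}$, and we make this choice. The union bound and Theorem \ref{ThmTail} give, for $s\geq0$,
\begin{align}
\PP[\imath_{Q_f}(X^n)\geq r+s]\leq e^{k}\,\frac{e^{C\beta-r-s}}{\sqrt r}=\sqrt{k/r}\;e^{C\beta-s}\leq2e^{C\beta-s}. \label{Union}
\end{align}
Integrating $\min\{1,2e^{C\beta-s}\}$ over $s\geq0$ yields $\E[\imath_{Q_f}(X^n)]\leq r+C\beta+2$. Since $\beta\geq1$, \eqref{IBConverse} follows.

\subsection{Proof of \eqref{IBAch}}
A \emph{random guess} is the product guess $Q=\prod_iq_{U_i}$, where $U^n\sim P_U^n$ is independent of $X^n$. For such a guess, $\imath_Q(x^n)=\sum_ig_{q_{U_i}}(x_i)$. Let
\begin{align}
\mu_x:=\mathrm{KL}(P_{U|X=x}\|P_U),\qquad\mu(x^n):=\sum_{i=1}^n\mu_{x_i},
\end{align}
so that $\E[\mu(X^n)]=nR(D)$. The next estimate is of the type used in \cite{YangZhang}. We prove it because we need constants that remain bounded as $R(D)\to0$.

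\begin{Lemma}\label{LemCover}
Let $D_0>0$. There are positive constants $\mu_0,c_0,c,K$, depending only on $(P,W,D_0)$, with the following property. If $D_0\leq D<I(X;Y)$, $\mu:=\mu(x^n)\geq\mu_0$, and $|t-\mu|\leq c_0\mu$, then a random guess satisfies
\begin{align}
\PP[\imath_Q(x^n)\geq t]\geq\frac c{\sqrt\mu}\exp\left\{-t-K\frac{(t-\mu)^2}\mu\right\}.
\end{align}
\end{Lemma}

\begin{IEEEproof}
By \eqref{BetaRange} and \eqref{Bounded}, $|g_{q_u}(x)|\leq B_0$ for some $B_0$ depending only on $(P,W,D_0)$. We write $a\asymp a'$ if $ca'\leq a\leq Ca'$ with constants depending only on $B_0$.

Fix $x$ and put $g:=g_{q_U}(x)$. By Lemma \ref{LemKKT}, $\E_{P_U}[e^g]=1$. Since $g$ is bounded,
\begin{align}
\mu_x=\E_{P_U}[ge^g-e^g+1]\asymp\E_{P_U}[g^2]\asymp\E_{P_U}[e^g-1-g]=-\E_{P_U}[g]. \label{Moments}
\end{align}
The ratio $P_{U|X=x}/P_U$ is bounded above and below, and the exponential function is bi-Lipschitz on $[-B_0,B_0]$. Hence
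\begin{align}
\Var_{P_{U|X=x}}[g]\asymp\Var_{P_U}[g]\asymp\E_{P_U}[(e^g-1)^2]\asymp\mu_x .
\end{align}

Let $\Gamma:=\sum_ig_{q_{U_i}}(x_i)$, and let $\PP_0:=\prod_iP_{U|X=x_i}$. Let $\psi(\theta):=\log\E_0[e^{\theta\Gamma}]$, and let $\PP_\theta$ have density $e^{\theta\Gamma-\psi(\theta)}$ with respect to $\PP_0$. For $|\theta|\leq1$, the tilt changes each coordinate distribution by a bounded factor, so $\psi''(\theta)\asymp\mu$. Also, $\psi'(0)=\mu$. If $c_0$ is small, there is therefore $\theta$ with $\psi'(\theta)=t$ and $|\theta|\leq C|t-\mu|/\mu\leq1$.

Put $v:=\psi''(\theta)$ and $a:=20B_0+5$, and take $\mu_0$ so large that $v\geq a^2$. The Berry--Esseen theorem gives
\begin{align}
\PP_\theta[t\leq\Gamma\leq t+a]\geq\Phi\Big(\frac a{\sqrt v}\Big)-\frac12-\frac{4B_0}{\sqrt v}\geq\frac1{\sqrt v}.
\end{align}
The density of $P_U^n$ with respect to $\PP_\theta$ is $e^{\psi(\theta)-(1+\theta)\Gamma}$. On the event above, it is at least $\exp\{-t-2a-\theta(t-\mu)\}$, because $\psi(\theta)\geq\theta\mu$. The lemma follows.
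\end{IEEEproof}

We now prove \eqref{IBAch}, and allow the constants to depend on $\delta$. Since $nF(r/n)\leq r$, we may assume that $r$ exceeds a large constant; then $r\leq k:=\log M$. Choose $D$ with $nR(D)=r$. It satisfies $D\geq D_0>0$, where $R(D_0)=R(0)-\delta$.

Draw $M$ independent random guesses, and let $f(x^n)$ be an index $m$ that maximizes $\imath_{Q_m}(x^n)$. By \eqref{Identity} and $\beta\geq1$, it suffices to prove that
\begin{align}
\E[\Delta]\leq C,\qquad\text{where}\quad\Delta:=\Big(r-\max_m\imath_{Q_m}(X^n)\Big)_+
\end{align}
and the expectation is over the source and the guesses.

Let $z:=(\mu(X^n)-r)^2/r$, $b:=\min\{1/2,c_0/4,1/(16K)\}$, and $\mathcal{E}:=\{|\mu(X^n)-r|\leq br\}$. The variable $\mu(X^n)$ has mean $r$ and is a sum of independent variables with values in $[0,B_0]$. Hence $\E[z]\leq B_0$, and the Chernoff bound gives $\PP[\mathcal{E}^c]\leq2e^{-cr}$.

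On $\mathcal{E}$, Lemma \ref{LemCover} applies to $t=r-s$ for $0\leq s\leq br$, and
\begin{align}
K(t-\mu)^2/\mu\leq4K(s^2/r+z)\leq s/4+4Kz.
\end{align}
Since $Me^{-r}=\sqrt k\geq\sqrt r$, we obtain, on $\mathcal{E}$,
\begin{align}
\PP[\Delta>s\,|\,X^n]\leq\exp\{-ce^{3s/4-4Kz}\},\qquad0\leq s\leq br. \label{DeltaTail}
\end{align}
The integral of the right-hand side over $s\geq0$ is at most $C(1+z)$. Thus the event $\mathcal{E}':=\mathcal{E}\cap\{\Delta\leq br\}$ contributes at most $C$ to $\E[\Delta]$.

On $\mathcal{E}$ we have $4Kz\leq br/4$, so \eqref{DeltaTail} with $s=br$ shows that the complement of $\mathcal{E}'$ has probability at most $Ce^{-cr}$. Furthermore, $\Delta\leq r+|\imath_{Q_1}(X^n)|$, and \eqref{Moments} gives $\E[\imath_{Q_1}(X^n)^2]\leq Cr^2$. By the Cauchy--Schwarz inequality, the complement of $\mathcal{E}'$ contributes at most $Cre^{-cr}\leq C$. This completes the proof of Theorem \ref{ThmIB}.

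\subsection{Proof of Theorem \ref{ThmBall}}
Let $P$ be uniform on $\{0,1\}$, let $W$ be the binary symmetric channel with crossover probability $\alpha$, and write $\alpha*\theta:=\alpha(1-\theta)+(1-\alpha)\theta$. Mrs.\ Gerber's lemma \cite{WynerZiv} gives
\begin{align}
F(\log2-h(\theta))=\log2-h(\alpha*\theta),\qquad0\leq\theta\leq1/2, \label{MGL}
\end{align}
with an optimal $U$ obtained from $X$ through a binary symmetric channel. For this $U$, the function $\jmath$ is constant by symmetry.

Write $|\mathcal{A}|=2^ne^{-k}$. Both entropies in the theorem lie between $n\log2-k$ and $n\log2$, so we may assume $k>\log4$. Let $r:=k-\frac12\log k<n\log2$, and choose $D$ with $nR(D)=r$. Then $J\equiv r$.

Let $Q$ be the distribution of $X_{\mathcal{A}}\oplus Z^n$. Since $\E[d_n(X_{\mathcal{A}},Q)]=H(X_{\mathcal{A}}\oplus Z^n)-nh(\alpha)$,
\begin{align}
n\log2-H(X_{\mathcal{A}}\oplus Z^n)=nF(r/n)+\frac1\beta\big(\E[\imath_Q(X_{\mathcal{A}})]-r\big).
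\end{align}
The distribution of $X_{\mathcal{A}}$ is at most $e^kP^n$ pointwise, so $\imath_Q(X_{\mathcal{A}})$ obeys the tail bound in \eqref{Union}. As in Section \ref{ProofIBConverse}, we conclude that
\begin{align}
H(X_{\mathcal{A}}\oplus Z^n)\geq n\log2-nF(r/n)-C. \label{SetLower}
\end{align}

Next, let $\ell$ be the largest weight in $\mathcal{H}$. At least a quarter of all strings have weight less than $n/2$, so $\ell<n/2$. Put $\ell':=(\ell-1)_+$ and $k':=n(\log2-h(\ell'/n))$. Then
\begin{align}
H(X_{\mathcal{H}}\oplus Z^n)\overset{(a)}{\leq}nh\Big(\alpha*\frac\ell n\Big)\overset{(b)}{\leq}nh\Big(\alpha*\frac{\ell'}n\Big)+C\overset{(c)}{=}n\log2-nF(k'/n)+C, \label{BallUpper}
\end{align}
where $(a)$ follows from the subadditivity and concavity of entropy, $(b)$ holds because $h'$ is bounded on $[\alpha,1/2]$, and $(c)$ is \eqref{MGL}.

The set $\mathcal{H}$ contains all strings of weight at most $\ell'$. Their fraction is $e^{-k'}$ if $\ell'=0$, and it is at least $\Phi(-\sqrt{2k'})$ otherwise, by the inequality of Zubkov and Serov \cite{Zubkov}. In both cases $e^{-k}\geq ce^{-k'}/\sqrt{1+k'}$. Hence either $k'\geq k\geq r$, or $k'\geq k-\frac12\log(1+k)-C\geq r-C$. Since $F$ is nondecreasing and $1$-Lipschitz, $nF(k'/n)\geq nF(r/n)-C$. Comparing \eqref{SetLower} with \eqref{BallUpper} completes the proof.

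\section{Asymptotic Analysis}\label{Asymptotic}
We now return to guessing allowing errors. In this section, $D$, $\rho$, and $\epsilon$ are fixed, the constants may depend on them, and $R:=R(D)$. Let $M_n^\star(D,\epsilon)$ be the smallest number of guesses such that at least one of them is accepted with probability at least $1-\epsilon$.

\begin{Theorem}\label{ThmGuess}
Assume \eqref{Assumption}, $0<D<I(X;Y)$, $\rho>0$, and $0<\epsilon<1$. As $n\to\infty$,
\begin{align}
\log M_n^\star(D,\epsilon)=nR-\sqrt{nV}\,\Phi^{-1}(\epsilon)+\frac12\log n+O(1) \label{ListSize}
\end{align}
and
\begin{align}
\log C_n^\star(D,\rho,\epsilon)=
\begin{cases}
\rho nR-\rho\sqrt{nV}\,\Phi^{-1}(\epsilon)+\dfrac{\rho-1}2\log n+O(1),&V>0,\\[2mm]
\rho nR+\dfrac\rho2\log n+O(1),&V=0.
\end{cases} \label{Moment}
\end{align}
Both expansions are attained by product guesses.
\end{Theorem}

\begin{Remark}
For product guesses over a fixed finite reproduction alphabet, \eqref{ListSize} is the theorem of Tan \cite{Tan}, which therefore also implies the achievability part of \eqref{ListSize}. The new parts are the converse for arbitrary guesses and the moment \eqref{Moment}. For a noiseless channel with positive varentropy and $D<H(X)$, the list strategy in \cite[Theorem 2]{Saito} achieves the logarithmic term $-\frac{\rho+1}2\log n$. The term in the first line of \eqref{Moment} is larger by $\rho\log n$, however weak the noise is.
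\end{Remark}

In the proof, $n$ is sufficiently large and
\begin{align}
m_n:=\sqrt n\exp\{nR-\sqrt{nV}\,\Phi^{-1}(\epsilon)\}.
\end{align}
If $V>0$, we define for real $M>0$
\begin{align}
\Psi(M):=\Phi\left(\frac{\log(M/\sqrt n)-nR}{\sqrt{nV}}\right).
\end{align}
Then $\Psi(m_n)=1-\epsilon$, and for each fixed real $a$,
\begin{align}
\Psi(e^am_n)=1-\epsilon+\frac{a\,\Phi'(\Phi^{-1}(\epsilon))+o(1)}{\sqrt{nV}}. \label{PsiSlope}
\end{align}

\subsection{Converse}
For $V>0$, we need a two-dimensional version of Theorem \ref{ThmTail}. As in \cite{Tan}, the second dimension is the tilted information. Here the covariance must be shown to be nondegenerate after conditioning on $Y^n$.

\begin{Lemma}\label{LemTwoDim}
If $V>0$, then every $D$-admissible strategy and every real $M>0$ satisfy
\begin{align}
\PP[G\leq M]\leq\Psi(M)+C/\sqrt n. \label{CDFUpper}
\end{align}
\end{Lemma}

\begin{IEEEproof}
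Fix a guess $Q$ with full support, and use the notation of Section \ref{ProofTail}. Write $p_i$ for $p_i(\cdot|Y^{i-1})$, and let $\bar p:=\frac1n\sum_ip_i$. Since $p_i$ and $P$ are bounded below, $\max_x|g_i(x)|\leq C\|p_i-P\|$. Hence there is $\eta>0$, independent of $n$ and $Q$, such that
\begin{align}
S\geq\frac{\kappa Rn}4\quad\Longrightarrow\quad\frac1n\sum_i\|p_i-P\|^2\geq8\eta^2 .
\end{align}
Let $\mathcal{T}$ be the set of $x^n$ whose type is within distance $\eta$ of $P$. Let $\mathcal{G}$ be the set of $y^n$ for which $S\geq\kappa Rn/4$ and $\|\bar p-P\|\leq2\eta$.

Under $\tP$, the type of $X^n$ minus $\bar p$ is an average of $n$ bounded martingale differences. Azuma's inequality and \eqref{SmallS} therefore give, for $s\geq nR/4$,
\begin{align}
\tP[X^n\in\mathcal{T},\ L\geq s,\ Y^n\notin\mathcal{G}]\leq Ce^{-cn}. \label{BadY}
\end{align}

Now fix $y^n\in\mathcal{G}$. Then
\begin{align}
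\frac1{n^2}\sum_{i,l}\|p_i-p_l\|^2=\frac2n\sum_i\|p_i-P\|^2-2\|\bar p-P\|^2\geq8\eta^2. \label{Diverse}
\end{align}
Since $g_i-g_l=\log(p_i/p_l)$, we have $|p_i(x)-p_l(x)|\leq|g_i(x)-g_l(x)|\leq\osc(g_i-g_l)$. For $a_1^2+a_2^2=1$, put $o_i:=\osc(a_1\jmath+a_2g_i)$ and $A:=\frac1n\sum_io_i^2$. The triangle inequality gives
\begin{align}
|a_2|\osc(g_i-g_l)\leq o_i+o_l,\qquad|a_1|\osc(\jmath)\leq o_i+2B|a_2| .
\end{align}
The first inequality and \eqref{Diverse} imply $a_2^2\leq CA$. The second then implies $a_1^2\leq CA$, because $V>0$ means $\osc(\jmath)>0$. Thus $A\geq c$.

By \eqref{CondVar}, all eigenvalues of the conditional covariance matrix of $(J(X^n),L)$ given $Y^n=y^n$ are at least $cn$. Lemma \ref{LemAnti} with $m=2$ and \eqref{BadY} now show that, for all real $t$ and all $s\geq nR/4$,
\begin{align}
\tP[X^n\in\mathcal{T},\ t\leq J(X^n)<t+1,\ s\leq L\leq s+1]\leq C/n .
\end{align}
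Let $\gamma\geq nR/2$. If $Q$ is accepted and $J(x^n)\geq t$, then $\imath_Q(x^n)\geq t$. We apply \eqref{Reduction} with $\mathcal{A}=\mathcal{T}\cap\{t\leq J<t+1\}$ and sum over $t=\gamma,\gamma+1,\ldots$ to obtain
\begin{align}
\PP[X^n\in\mathcal{T},\ J(X^n)\geq\gamma,\ Q\text{ is accepted}]\leq Ce^{-\gamma}/n .
\end{align}
A guess without full support is never accepted. By the union bound,
\begin{align}
\PP[G\leq M]\leq\PP[J(X^n)<\gamma]+\PP[X^n\notin\mathcal{T}]+CMe^{-\gamma}/n .
\end{align}
Take $\gamma=\max\{nR/2,\log(M/\sqrt n)\}$. The probabilities $\PP[J(X^n)<nR/2]$ and $\PP[X^n\notin\mathcal{T}]$ are exponentially small, so the Berry--Esseen theorem yields \eqref{CDFUpper}.
\end{IEEEproof}

Suppose that $V>0$. By \eqref{PsiSlope} and \eqref{CDFUpper}, there is a constant $a$ such that every strategy satisfies $\PP[G\leq e^{-a}m_n]\leq1-\epsilon-1/\sqrt n$. Hence $M_n^\star(D,\epsilon)>e^{-a}m_n$. Moreover, a strategy with error probability at most $\epsilon$ must have
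\begin{align}
\sum_{i>e^{-a}m_n}\lambda_i\PP[G=i]\geq\frac1{\sqrt n},
\end{align}
so its expected cost is at least $cm_n^\rho/\sqrt n$.

Suppose that $V=0$. Then $J\equiv nR$, and Theorem \ref{ThmTail} shows that each guess is accepted with probability at most $C/m_n$. Thus $\PP[G\leq cm_n]\leq(1-\epsilon)/2$ for a small $c$. The same reasoning gives $M_n^\star(D,\epsilon)>cm_n$ and $C_n^\star(D,\rho,\epsilon)\geq cm_n^\rho$. This proves the lower bounds in Theorem \ref{ThmGuess}.

\subsection{Achievability}
Draw an infinite sequence of independent random guesses, and let $\sigma(M)$ be the probability, over the source and the guesses, that one of the first $\lfloor M\rfloor$ guesses is accepted. The strategies below use an initial segment of this sequence and then give up.

The difference $J(X^n)-\mu(X^n)$ is a sum of i.i.d.\ bounded variables with mean zero. Hence, outside an event of probability $Ce^{-cn}$, we have $nR/2\leq\mu(X^n)\leq2nR$ and Lemma \ref{LemCover} applies with $t=J(X^n)$. It shows that a random guess is accepted with conditional probability at least $cn^{-1/2}e^{-J-\Xi}$, where $J=J(X^n)$ and $\Xi:=C(J-\mu(X^n))^2/n$. Thus, for $M\geq1$,
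\begin{align}
1-\sigma(M)\leq\E\big[\exp\{-cMn^{-1/2}e^{-J-\Xi}\}\big]+Ce^{-cn}. \label{RandomCoding}
\end{align}

If $V=0$, then $J\equiv nR$ and $\E[\Xi]\leq C$. The right-hand side of \eqref{RandomCoding} is then at most $\epsilon$ for $M=\lceil e^am_n\rceil$ with a large constant $a$. Some list of this length has error probability at most $\epsilon$, and its cost is at most $M^\rho$. This settles the case $V=0$.

Let $V>0$. We first show that $\Xi$ is negligible. For every interval $\mathcal{I}$ of length one,
\begin{align}
\E[(1+\Xi^2)\mathbf{1}\{J\in\mathcal{I}\}]\leq C/\sqrt n. \label{Weighted}
\end{align}
To see this, write $J-\mu(X^n)=\zeta_1+\zeta_2$, where $\zeta_1$ and $\zeta_2$ are the sums over the two halves of the block. Then $\Xi^2\leq C(\zeta_1^4+\zeta_2^4)/n^2$ and $\E[\zeta_l^4]\leq Cn^2$. For the term containing $\zeta_l$, condition on its half and apply Lemma \ref{LemAnti} to the other half of $J$. This proves \eqref{Weighted}. It follows that, for every $t$,
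\begin{align}
\PP[J\leq t<J+\Xi]\leq\sum_{l\geq0}\PP[t-l-1<J\leq t-l,\ \Xi>l]\leq\frac C{\sqrt n}. \label{Negligible}
\end{align}

The expectation in \eqref{RandomCoding} equals $\PP[J+\Xi>\log(cM/\sqrt n)-\log\xi]$, where $\xi$ is an independent exponential variable with mean one; the same averaging is used in \cite{Tan}. By \eqref{Negligible}, the Berry--Esseen theorem, and $\E[|\log\xi|]<\infty$, we obtain $\sigma(M)\geq\Psi(M)-C/\sqrt n$. This is trivially true for $M<1$ as well. Together with Lemma \ref{LemTwoDim},
\begin{align}
|\sigma(M)-\Psi(M)|\leq C/\sqrt n\qquad\text{for all }M>0. \label{TwoSided}
\end{align}

By \eqref{PsiSlope}, we can choose a constant $a$ such that $M:=\lceil e^am_n\rceil$ satisfies $\sigma(M)\geq1-\epsilon+1/\sqrt n$. Consider the strategy that gives up after $M$ guesses. By \eqref{TwoSided}, its cost, averaged over the guesses, is at most
\begin{align}
\sum_{l\geq0}(e^{-l}M)^\rho\big[\sigma(e^{-l}M)-\sigma(e^{-l-1}M)\big]\leq\frac{CM^\rho}{\sqrt n}. \label{AverageCost}
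\end{align}

It remains to find one list that has both a small error probability and a small cost. Let $T$ be the success probability of the random list, so that $\E[T]\geq1-\epsilon+1/\sqrt n$. By Lemma \ref{LemTwoDim}, there is a constant $C_1>1$ such that $T\leq1-\epsilon+C_1/\sqrt n$ for every list. Markov's inequality, applied to $1-\epsilon+C_1/\sqrt n-T$, gives $\PP[T\geq1-\epsilon]\geq1/C_1$. On the other hand, the cost exceeds $2C_1$ times the bound \eqref{AverageCost} with probability at most $1/(2C_1)$. Hence some list of $M$ product guesses has error probability at most $\epsilon$ and cost at most $Cm_n^\rho/\sqrt n$. This completes the proof of Theorem \ref{ThmGuess}.

\section{Concluding Remark}\label{Conclusion}
For a finite channel with positive entries, we have shown that a soft guess of the whole output block obeys the same tail bound as a product guess. This determines the finite-blocklength information bottleneck up to an additive constant away from saturation, and the guessing moment with a fixed positive error probability up to a constant factor. Two problems remain open.

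\subsubsection{Channels with zeros}
Remark \ref{RemErasure} shows that the logarithmic term can disappear when $W$ has zero entries. We do not have a classification of such channels.

\subsubsection{The constant term}
Our bounds do not identify the $O(1)$ terms. In particular, they do not decide whether correlated guesses have a strictly positive advantage over product guesses in the limit.

\end{document}
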